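\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cost}{\varphi}
\DeclareMathOperator{\br}{br}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}

\begin{document}

\title[An Eckart--Young Theorem for Trees]{An Eckart--Young Theorem for Trees: Near-Optimal Geometric Multi-Resolution Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A geometric multi-resolution analysis attaches a few vectors to each node of a partition tree of a data set, and approximates a point by the vectors on its branch. If the tree has one node, the SVD gives the best vectors. On a larger tree, local SVDs may be far from optimal. We show that the optimum can be approached in polynomial time, for arbitrary data, any given tree, and any prescribed numbers $r_v$ of vectors at the nodes. With $\lceil tr_v\rceil$ vectors per node, $t\ge1$, our relative squared error exceeds the optimal one by at most $e^{-t}$, whatever the depth. With no additional vectors we capture a fraction $1-1/e$ of the optimal energy. If the tree has $L$ levels and the optimal error is zero, $Lr_v$ vectors give any precision. Some increase is unavoidable: a factor $K$ is NP-hard to achieve on trees with $O(K^4\log K)$ levels, and for $L=2$ the factor $2$ is optimal under the Unique Games Conjecture. If instead vectors have polynomially bounded integer prices depending on the node, we compute the cheapest lossless dictionary exactly, and the cheapest lossy one up to a factor $O(L)$ in cost and $4$ in squared error.
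\end{abstract}

\maketitle

\section{Introduction}

We construct multi-scale dictionaries that are provably close to the best ones for the data at hand. Our starting point is the Geometric Multi-Resolution Analysis (GMRA) of Allard, Chen and Maggioni \cite{ACM}. There a point cloud in $\R^D$ is organized in a tree of cells, each cell receives a few vectors called geometric wavelets, and a point is expanded on the vectors of the cells that contain it. A vector placed near the root is shared by many points, and one placed near a leaf is specialized to a few.

The vectors in \cite{ACM} come from local SVDs, and their error is estimated when the data lie on a manifold. Later work gives rates for samples and for less regular measures \cite{MMS,LM}. These results do not compare the dictionary with the best one of the same shape. The question is raised in \cite{ACM}: Sections 5--7 of that paper propose orthogonalizing, splitting and pruning the wavelets so that shared directions are stored once, and Section 10 asks for a construction that reaches a given precision with a near-minimal dictionary.

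For a tree with one node the answer is the theorem of Eckart and Young \cite{EY}. With two levels there is already a difficulty. The best directions for a parent are those that its children cannot afford, and the best directions for a child depend on what the parent provides.

We prove a counterpart of the Eckart--Young theorem for an arbitrary given tree, with no assumption on the data. Prescribe a rank $r_v$ at each node $v$, and let $\Err^*$ be the smallest relative squared error attainable with these ranks. Theorem \ref{t:main} gives, in polynomial time,
\begin{align*}
&\text{error at most }\Err^*+e^{-t}(1-\Err^*)&&\text{with ranks }\lceil tr_v\rceil,\ t\ge1;\\
&\text{error at most }4\epsilon^{1-\vartheta},\text{ if }\Err^*\le\epsilon,&&\text{with ranks }k_v,
\end{align*}
where the second line requires $\sum_v r_v/(k_v+1)\le\vartheta<1$ along every branch. Theorem \ref{t:hard} shows that an increase of the ranks that is independent of the precision must grow as a power of the depth, unless $\mathrm P=\mathrm{NP}$. It also shows that the condition $\vartheta<1$ is sharp for certain two-level trees, under the Unique Games Conjecture. Theorem \ref{t:cost} treats the pruning problem, in which the ranks are free and a total cost is minimized.

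The problem and its solution are connected with three lines of work: (a) shared and individual low-rank structure; (b) greedy algorithms and determinants; (c) optimization over subspaces.

{\bf Shared and individual low-rank structure}.
The two-level problem is known in statistics as JIVE \cite{JIVE} and as personalized PCA \cite{SK}. Guarantees for it, such as those in \cite{SK,Ag}, assume a generative model and conditions that make the shared subspace identifiable. Sums of low-rank blocks at many scales are recovered by nuclear norm minimization under incoherence conditions in \cite{OL}, and are fitted by local descent in \cite{PHDB}. A single chain of nested subspaces is studied in \cite{SP}. All of these are close to matrix factorization with prescribed supports, which is NP-hard in general \cite{LRG}. We know of no earlier bound of the above kind that holds for all data, even with two levels.

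{\bf Greedy algorithms and determinants}.
Our algorithm takes small steps in the best direction allowed by a relaxation, as does the continuous greedy method for submodular functions \cite{CCPV}, and the term $e^{-t}$ has the same origin. The energy captured by a set of vectors is not submodular, so that theory does not apply. In its place we use a family of Euclidean norms, one per node, that evolves with the algorithm. The use of $\log\det$ in place of rank is a classical heuristic \cite{FHB}, and sampling eigenvectors with prescribed probabilities appears in online PCA \cite{WK}. For one node and the uniform error, the exponent $1-\vartheta$ is essentially that obtained for greedy reduced bases in \cite{DPW}.

{\bf Optimization over subspaces}.
Subspaces that contain more than their share of a point set can be found efficiently \cite{HM}. Algorithms for the non-commutative rank \cite{IQS} extend this to systems of subspaces connected by linear maps, see e.g.\ \cite{Ch}. The lossless part of Theorem \ref{t:cost} is an application of these results. They concern exact containment, and our bounds for positive error do not use them.

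Sec.~\ref{sec:construction} contains the construction and the two main theorems. Sec.~\ref{sec:algorithms} gives the algorithms and Sec.~\ref{sec:examples} two examples. Encoding costs are treated in Sec.~\ref{sec:cost}, running times in Sec.~\ref{sec:comp}, and open questions in Sec.~\ref{sec:future}. The theorems are proved in the Appendix.

\section{Construction of near-optimal tree dictionaries}\label{sec:construction}

The construction has three steps:
\begin{itemize}
\item[1.] Replace the increasing subspaces along each branch by decreasing \emph{quadratic forms}.
\item[2.] \emph{Shrink} the forms gradually, reducing the error while controlling the ratio of determinants across each edge.
\item[3.] Extract \emph{wavelets} from the generalized eigenvectors of each edge.
\end{itemize}

\subsection{Tree dictionaries}
Let $\T$ be a finite rooted tree. We write $v^-$ for the parent of $v$, and give the root a fictitious parent $\varnothing$. The \emph{branch} $\br(v)$ is the set of nodes on the path from the root to $v$, both included, and $L=\max_v|\br(v)|$ is the number of levels.

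The data are nonzero vectors $x_1,\dots,x_n\in\R^D$. Each $x_i$ is assigned to a node $v(i)$, usually a leaf. The cell of $v$ consists of the points with $v\in\br(v(i))$, and $n_v$ is their number. We assume no other relation between the tree and the data.

\begin{defn}
A {\bf tree dictionary} is a family $U=(U_v)_{v\in\T}$ of linear subspaces of $\R^D$. With $S_v=\sum_{u\in\br(v)}U_u$, its mean and uniform errors are
\[
\Err(U)=\frac{\sum_i\dist(x_i,S_{v(i)})^2}{\sum_i\|x_i\|^2},\qquad
\Err_\infty(U)=\frac{\max_i\dist(x_i,S_{v(i)})^2}{\max_i\|x_i\|^2}.
\]
For nonnegative integers $r=(r_v)$, we denote by $\Err^*(r)$ and $\Err^*_\infty(r)$ their minima subject to $\dim U_v\le r_v$ for all $v$.
\end{defn}

Replacing $U_v$ by $S_v\ominus S_{v^-}$ changes no $S_v$ and increases no dimension. Hence the minima exist by compactness, and we may take the $U_v$ orthogonal along branches, as in the orthogonal GMRA. The regular and orthogonal constructions of \cite{ACM} both give tree dictionaries, if we count centers and translations as ordinary vectors.

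\subsection{Nested quadratic forms}
Inequalities between symmetric matrices refer to the positive semidefinite order.

\begin{defn}
A family $Z=(Z_v)$ of positive definite $D\times D$ matrices is {\bf nested} if $Z_v\le Z_{v^-}$ for all $v$, where $Z_\varnothing=I$. Let $0<z_{v,1}\le\dots\le z_{v,D}\le1$ be the eigenvalues of $Z_{v^-}^{-1}Z_v$. We set
\[
\ell_v(Z)=\log\frac{\det Z_{v^-}}{\det Z_v}=\sum_j\log\frac1{z_{v,j}},\qquad
\rho_v(Z)=\sum_j(1-z_{v,j})\le\ell_v(Z).
\]
\end{defn}

We define $\Err(Z)$ and $\Err_\infty(Z)$ as above, with $x_i^TZ_{v(i)}x_i$ in place of the squared distance, and use the same notation for any family of positive semidefinite matrices. Both functions are convex, and equal $1$ when $Z_v=I$ for all $v$. The number $\rho_v$ will play the role of $\dim U_v$. We control it through $\ell_v$.

\subsection{Shrinking the forms}
Given a nested $Z$, let $\cR(Z)$ be the set of families $R=(R_v)$ of symmetric matrices such that
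\[
0\le R_v\le R_{v^-}\quad\text{and}\quad R_v\le Z_v\qquad\text{for all }v,
\]
where $R_\varnothing=I$. For such $R$ put
\[
\delta_v(R)=\tr(Z_{v^-}^{-1}R_{v^-})-\tr(Z_v^{-1}R_v).
\]
For fixed $Z$, the set $\cR(Z)$ is described by linear matrix inequalities and $\delta_v$ is affine.

\begin{lem}\label{l:step}
Let $Z$ be nested.
\begin{itemize}
\item[(a)] For every tree dictionary $U$ there is $R\in\cR(Z)$ such that $\delta_v(R)\le\dim U_v$ and $x^TR_vx\le\dist(x,S_v)^2$ for all $v$ and all $x\in\R^D$.
\item[(b)] If $R\in\cR(Z)$ and $0<\tau\le\frac12$, then $Z'=(1-\tau)Z+\tau R$ is nested, and
\[
\ell_v(Z')\le\ell_v(Z)+\tau\delta_v(R)+\tau^2D\qquad\text{for all }v.
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $R_v$ be the shorted operator \cite{AT} defined by
\[
x^TR_vx=\min_{s\in S_v}(x-s)^TZ_v(x-s).
\]
Clearly $0\le R_v\le Z_v$. Since $Z_v\le Z_{v^-}$ and $S_v\supseteq S_{v^-}$, we have $R_v\le R_{v^-}$. Since $Z_v\le I$, we have $x^TR_vx\le\dist(x,S_v)^2$. Finally, $I-Z_v^{-1}R_v$ is the projection onto $S_v$ that is orthogonal for the inner product $Z_v$. Its trace is $\dim S_v$, so $\delta_v(R)=\dim S_v-\dim S_{v^-}\le\dim U_v$.

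(b) The family $Z'$ decreases along branches and $Z'_v\ge(1-\tau)Z_v>0$. The matrix $E_v=I-Z_v^{-1}R_v$ has its eigenvalues in $[0,1]$, and $Z_v'=Z_v(I-\tau E_v)$. Because $-y-y^2\le\log(1-y)\le-y$ for $0\le y\le\frac12$,
\begin{align*}
\ell_v(Z')-\ell_v(Z)&=\log\det(I-\tau E_{v^-})-\log\det(I-\tau E_v)\\
&\le\tau(\tr E_v-\tr E_{v^-})+\tau^2D=\tau\delta_v(R)+\tau^2D.\qedhere
\end{align*}
\end{proof}

The point of (a) is that a projection has the same trace in every inner product. An optimal dictionary therefore supplies an equally cheap direction of descent at every $Z$, however ill-conditioned $Z$ has become.

\subsection{From forms to wavelets}\label{s:round}
Let $Z$ be nested. For each $v$, choose a basis $\psi_{v,1},\dots,\psi_{v,D}$ that is orthonormal for $Z_{v^-}$ and in which $Z_v$ is diagonal, with entries $z_{v,j}$. Given index sets $A_v\subseteq\{1,\dots,D\}$, define
\[
U_v=\langle\psi_{v,j}:j\in A_v\rangle,\qquad
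\Pi_vx=x-\sum_{j\in A_v}(\psi_{v,j}^TZ_{v^-}x)\,\psi_{v,j}.
\]
If $x=\sum_jc_j\psi_{v,j}$, then
\begin{equation}\label{e:twoscale}
(\Pi_vx)^TZ_{v^-}(\Pi_vx)=\sum_{j\notin A_v}c_j^2,\qquad x^TZ_vx=\sum_jz_{v,j}c_j^2 .
\end{equation}
If $u_1,\dots,u_m=v$ is the branch of $v$, starting at the root, let $\res_v(x)=\Pi_{u_1}\cdots\Pi_{u_m}x$. Then $x-\res_v(x)\in S_v$, so $\dist(x,S_v)\le\|\res_v(x)\|$.

\begin{lem}\label{l:round}
Let $Z$ be nested.
\begin{itemize}
\item[(a)] There are independent random sets $A_v$, each with at most $D+1$ possible values, such that $|A_v|\le\lceil\rho_v(Z)\rceil$, $\E|A_v|=\rho_v(Z)$, and
\[
\E\|\res_v(x)\|^2=x^TZ_vx\qquad\text{for all }v,x.
\]
\item[(b)] If $A_v=\{j:j\le k_v\}$ for integers $k_v\ge0$, then
\[
\|\res_v(x)\|^2\le\exp\Big(\sum_{u\in\br(v)}\frac{\ell_u(Z)}{k_u+1}\Big)\,x^TZ_vx\qquad\text{for all }v,x.
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) We use systematic sampling \cite{Ma}. Partition $[0,\rho_v)$ into consecutive half-open intervals of lengths $1-z_{v,j}$. Draw $\theta_v$ uniformly in $[0,1)$, and let $A_v$ index the intervals that meet $\theta_v+\mathbb Z$. This gives the claims on $A_v$, and $j\notin A_v$ has probability $z_{v,j}$. By \eqref{e:twoscale}, $\E\,\Pi_v^TZ_{v^-}\Pi_v=Z_v$. Apply this identity along the branch, starting from $Z_\varnothing=I$ and using independence.

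(b) For $j>k_v$ we have $z_{v,j}^{k_v+1}\ge z_{v,1}\cdots z_{v,k_v+1}\ge e^{-\ell_v}$. By \eqref{e:twoscale}, $\Pi_v^TZ_{v^-}\Pi_v\le e^{\ell_v/(k_v+1)}Z_v$. Apply this inequality along the branch.
\end{proof}

Since (a) is an identity, nothing is lost from one scale to the next. This is why the depth is absent from the first bound below.

\subsection{Approximation for arbitrary data}
All our algorithms are deterministic. When one of them solves semidefinite programs or eigenvalue problems, its error bound is understood up to an additive numerical tolerance $\xi$, with running time polynomial in $\log(1/\xi)$; see Sec.~\ref{sec:comp}.

\begin{thm}\label{t:main}
Let a tree $\T$, data $x_1,\dots,x_n\in\R^D$ and integers $0\le r_v\le D$ be given.
\begin{itemize}
\item[(i)] For every $t\ge1$ one can compute, in time polynomial in $t$ and the size of the input, a tree dictionary with
\[
\dim U_v\le\lceil tr_v\rceil\ \text{ for all }v,\qquad
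\Err(U)\le\Err^*(r)+e^{-t}\big(1-\Err^*(r)\big).
\]
\item[(ii)] Let the integers $k_v\ge0$ satisfy
\begin{equation}\label{e:kraft}
\vartheta:=\max_v\sum_{u\in\br(v)}\frac{r_u}{k_u+1}<1 .
\end{equation}
Given $\epsilon\in(0,1)$ with $\Err^*(r)\le\epsilon$, one can compute, in time polynomial in $\log(1/\epsilon)$ and the size of the input, a tree dictionary with
\[
\dim U_v\le k_v\ \text{ for all }v,\qquad \Err(U)\le4\epsilon^{1-\vartheta}.
\]
The same holds with $\Err_\infty^*$ and $\Err_\infty$ in place of $\Err^*$ and $\Err$.
\end{itemize}
\end{thm}

For $t=1$, part (i) respects the prescribed ranks, and the captured energy $1-\Err(U)$ is at least $1-1/e$ times the optimal one. To come within $\epsilon$ of the optimal error, it suffices to multiply the ranks by $\lceil\log(1/\epsilon)\rceil$.

Part (ii) gives factors that do not depend on the precision. The ranks $2Lr_v$ yield the error $4\sqrt\epsilon$. The ranks $Lr_v$ satisfy \eqref{e:kraft} with $1-\vartheta\ge1/(LD+1)$. So if $\Err^*(r)=0$, these ranks yield any error $\xi>0$ in time polynomial in $\log(1/\xi)$.

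The next theorem limits what any efficient algorithm can do.

\begin{thm}\label{t:hard}
\leavevmode
\begin{itemize}
\item[(i)] For every integer $K\ge2$ there are $L=O(K^4\log K)$ and $\epsilon_K>0$ such that, on trees with $L$ levels, it is NP-hard to distinguish $\Err^*(r)=0$ from $\Err^*(Kr)>\epsilon_K$.
\item[(ii)] Fix an integer $q\ge2$ and $0<\eta<1$. Consider two-level trees with rank $q-1$ at every leaf. Under the Unique Games Conjecture it is NP-hard to distinguish the case where rank $r_0$ at the root allows error $0$ from the case where rank $\lfloor(q-\eta)r_0\rfloor$ at the root forces error at least $1/n$. For $q\ge3$ this holds unconditionally with $q-1-\eta$ in place of $q-\eta$.
\end{itemize}
\end{thm}

Consider data that can be represented exactly, and the smallest factor in the ranks that allows every precision in polynomial time. Unless $\mathrm P=\mathrm{NP}$, this factor lies between $c(L/\log L)^{1/4}$ and $L$, for an absolute constant $c>0$. In the setting of (ii), condition \eqref{e:kraft} reads $r_0/(k_0+1)+(q-1)/q<1$, that is, $k_0\ge qr_0$. Thus under the Unique Games Conjecture it identifies the threshold $q$ exactly. The case $q=2$ shows that the factor $L$ is optimal for $L=2$, under the same conjecture.

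\section{Algorithms}\label{sec:algorithms}

Figure \ref{f:algo} shows the construction behind Theorem \ref{t:main}.

\begin{figure}[htbp]
\centering
\fbox{\begin{minipage}{0.93\columnwidth}\small
{\tt U = TreeSVD}$(\T,\{x_i\},r,t)$

\smallskip
$N\leftarrow\lceil2t^2D^2\rceil$, \ $\tau\leftarrow t/N$, \ $Z_v\leftarrow I$ for all $v$

{\bf repeat $N$ times}

\quad Find $R\in\cR(Z)$ minimizing $\Err(R)$ subject to $\delta_v(R)\le r_v$ for all $v$.

\quad $Z\leftarrow(1-\tau)Z+\tau R$

{\bf end}

Diagonalize each pair $(Z_{v^-},Z_v)$ to obtain $\psi_{v,j}$ and $z_{v,j}$.

Choose the sets $A_v$ by Lemma \ref{l:round}(a) or (b).

{\bf return} $U_v=\langle\psi_{v,j}:j\in A_v\rangle$
\end{minipage}}
\caption{Construction of a tree dictionary. Each minimization is a semidefinite program.}
\label{f:algo}
\end{figure}

\subsection{Choosing the wavelets deterministically}\label{s:derand}
For any independent sets $A_v$ we have $\E\|\res_v(x)\|^2=x^TY_vx$, where $Y_\varnothing=I$ and $Y_v=\E\,\Pi_v^TY_{v^-}\Pi_v$. In Lemma \ref{l:round}(a) each of these expectations has at most $D+1$ terms, and this remains so after some of the $A_v$ have been fixed. Now take any linear combination of $\sum_i\|\res_{v(i)}(x_i)\|^2$ and the sizes $|A_v|$. Fix the $A_v$ one at a time, each time minimizing its conditional expectation. In polynomial time we obtain sets for which the combination is at most its mean.

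\subsection{The forward and inverse transforms}
To encode a point $x$ assigned to $v$, visit the nodes $u$ of its branch from fine to coarse. At $u$, record the coefficients $\psi_{u,j}^TZ_{u^-}x$ for $j\in A_u$, and replace $x$ by $\Pi_ux$. To decode, add up the vectors $\psi_{u,j}$ with these coefficients. With the dual vectors $Z_{u^-}\psi_{u,j}$ stored, both operations take $O(D\sum_u|A_u|)$ arithmetic steps. This is a biorthogonal version of the transform in \cite[Sec.~5]{ACM}. One may also orthogonalize along branches, which removes the dual vectors and does not increase the error.

\section{Examples}\label{sec:examples}

\subsection{Principal components at the root}
Let $t\ge1$ be an integer and $m=2t+2$. Take orthonormal vectors $e_1,\dots,e_m,f_1,\dots,f_{m^2}$, and a root with $m^2$ children. Child $c$ holds the points $\pm\sqrt2\,mf_c$ and the points $\pm e_j$ with $j\not\equiv c\pmod m$. With rank $m$ at the root and rank $1$ at each child, $\Err^*(r)=0$. All cell means vanish. The spans of the children have trivial common intersection, so the splitting of \cite[Sec.~6.1]{ACM} finds nothing to share.

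At the root each $f_c$ carries energy $4m^2$, and each $e_j$ less than $2m^2$. Suppose that the root receives at most $tm$ leading principal components. They all lie in the span of the $f_c$. Whatever $t$ vectors a child then receives, its squared error is at least $2(m-1-t)=m$. The total energy is at most $4m^4+2m^3$, so
\[
\Err(U)\ge\frac1{4m+2}=\frac1{8t+10}.
\]
With the same ranks, Theorem \ref{t:main} gives $e^{-t}$. In the worst case, then, a construction that puts only principal components at the root must multiply the ranks by a factor of order $1/\epsilon$, where $\lceil\log(1/\epsilon)\rceil$ is enough.

\subsection{Dictionaries with overlapping supports}
Let the data lie on a compact $d$-dimensional manifold, with dyadic cells as in \cite[Definition 2.1]{ACM}. Consider any dictionary in which each vector is used only by the points of some ball. A ball of radius $2^{-j}$ meets a bounded number of cells of scale $j$, with a bound independent of $j$ and $D$. Copying each vector into these cells gives a tree dictionary with no larger error and a comparable number of vectors at each scale. Our benchmark therefore includes, up to this factor, localized dictionaries that follow no tree.

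\section{Data representation and compression}\label{sec:cost}

We now leave the ranks free and charge a positive integer price $w_v$ for each vector at $v$:
\[
\cost(U)=\sum_vw_v\dim U_v,\qquad \cost^*(\epsilon)=\min\{\cost(U):\Err(U)\le\epsilon\}.
\]
In the pruning problem of \cite[Sec.~7.1]{ACM} a basis vector costs $w_v=D+n_v$, for its entries and its coefficients. Other prices can express, for instance, a preference for localized vectors.

\begin{thm}\label{t:cost}
The following can be computed in time polynomial in the size of the input, in $\max_vw_v$ and, for (ii), in $\log(1/\epsilon)$.
\begin{itemize}
\item[(i)] For rational data, a tree dictionary with $\Err(U)=0$ and $\cost(U)=\cost^*(0)$.
\item[(ii)] For $\epsilon\in(0,1)$, a tree dictionary with $\Err(U)\le4\epsilon$ and
\[
\cost(U)\le\min\Big\{32L\,\cost^*(\epsilon),\ 8\sum_{k\ge0}\cost^*(2^k\epsilon)\Big\}.
\]
\end{itemize}
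\end{thm}

Thus lossless pruning is exactly solvable, although by Theorem \ref{t:hard} lossless representation with prescribed ranks is NP-hard. The second bound in (ii) preserves every algebraic rate. If $\cost^*(\epsilon)\le A\epsilon^{-\beta}$ for all $\epsilon$, with $\beta>0$, then our cost is at most $8A\epsilon^{-\beta}/(1-2^{-\beta})$, for any depth, dimension and prices.

\begin{remark}
For the particular prices $D+n_v$, a constant factor is elementary if one may abandon the cells of $\T$. List the points in depth-first order and cut the list into blocks of $D$ points. The cell of $v$ meets at most $n_v/D+2$ blocks, and a vector attached to a block costs at most $2D$. Hence separate SVDs of the blocks reach error $\epsilon$ at cost at most $4\cost^*(\epsilon)$. This argument does not apply to general prices or to prescribed ranks.
\end{remark}

\section{Computational considerations}\label{sec:comp}

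The algorithm of Figure \ref{f:algo} solves $O(t^2D^2)$ semidefinite programs in $|\T|$ matrices of size $D\times D$. It is polynomial, but much slower than the construction of \cite{ACM}.

Finite precision is enough, for the following reasons. Throughout the run $e^{-2t}I\le Z_v\le I$. As explained in the Appendix, we may assume $r_v\ge1$. The family
\[
R_v=\Big(1-\frac{|\br(v)|}{2DL}\Big)Z_v
\]
has $\delta_v(R)=1/(2L)$ and satisfies every matrix inequality with margin $e^{-2t}/(2DL)$. So the feasible set is bounded and contains a known ball whose radius has polynomially many bits. The ellipsoid method \cite{GLS} then returns a feasible point, on a fixed dyadic grid, whose value is within $\xi$ of the minimum. As the updates are convex combinations, these inaccuracies add at most $\xi$ to the final error. The maps $\Pi_v$ have norm at most $e^{t}$, so polynomially many bits also suffice in the diagonalizations.

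The programs used for Theorem \ref{t:cost}(ii) are treated in the same way, after relaxing their error constraint by $\xi$. Theorem \ref{t:cost}(i) uses exact rational arithmetic.

\section{Future work}\label{sec:future}

\begin{itemize}
\item {\bf Sharp factors}. We have not closed the gap between $(L/\log L)^{1/4}$ and $L$. Nor do we know whether $e^{-t}$ is optimal, or whether the factor $L$ in Theorem \ref{t:cost}(ii) can be replaced by a constant.
\item {\bf Fast algorithms}. One would like to replace the semidefinite programs by a few passes of local SVDs along the tree.
\item {\bf Choice of the tree}. The tree and the assignment of the points to its nodes are inputs here. Optimizing them is a separate problem.
\end{itemize}

\section{Appendix}

\subsection{Proof of Theorem \ref{t:main}}
We put $U_v=\{0\}$ at the nodes with $r_v=0$ and delete these nodes, handing their children and their points to the nearest remaining ancestor, or to $\varnothing$. Lemmas \ref{l:step} and \ref{l:round} remain valid when $\varnothing$ has several children or holds points. So assume $r_v\ge1$.

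Run the loop of Figure \ref{f:algo}, in which $\tau\le\frac12$. By Lemma \ref{l:step}(a), each minimizer has $\Err(R)\le\Err^*(r)$. By convexity, $\Err(Z')\le(1-\tau)\Err(Z)+\tau\Err^*(r)$. Initially $\Err(Z)=1$ and $\ell_v(Z)=0$. Since $(1-\tau)^N\le e^{-t}$ and $N\tau^2D\le1/(2D)$, Lemma \ref{l:step}(b) shows that the final family satisfies
\begin{equation}\label{e:final}
\Err(Z)\le\Err^*(r)+e^{-t}(1-\Err^*(r)),\qquad \ell_v(Z)\le tr_v+\frac1{2D}.
\end{equation}

(i) Let $k=\lceil tr_v\rceil\ge1$. We claim that $\rho_v\le k$. This is clear if $k\ge D$. Otherwise
\[
\ell_v\le k+\frac{k^2}{2D}\le-D\log\Big(1-\frac kD\Big),
\]
and the inequality of arithmetic and geometric means gives $\rho_v\le D(1-e^{-\ell_v/D})\le k$. So every outcome in Lemma \ref{l:round}(a) has $|A_v|\le k$. By Sec.~\ref{s:derand} we find one with $\Err(U)\le\Err(Z)$.

(ii) If $\epsilon>1/e$, the zero dictionary will do. Otherwise take $t=\log(1/\epsilon)$. By \eqref{e:final}, $\Err(Z)\le2\epsilon$ and $\ell_v\le(t+\frac12)r_v$. Lemma \ref{l:round}(b) gives
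\[
\Err(U)\le e^{\vartheta(t+1/2)}\cdot2\epsilon\le4\epsilon^{1-\vartheta}.
\]
Lemmas \ref{l:step}(a) and \ref{l:round}(b) hold for each point separately, and $\Err_\infty$ is convex. So the same argument applies when the loop minimizes $\Err_\infty(R)$. \qed

\subsection{Proof of Theorem \ref{t:hard}}
In both reductions the data are coordinate vectors. We first show that the dictionary may then be assumed to consist of coordinate vectors too.

\begin{lem}\label{l:coord}
Suppose that every $x_i$ is a standard basis vector. For each tree dictionary $U$ there is a tree dictionary $U'$ of coordinate subspaces with $\dim U'_v\le\dim U_v$ for all $v$ and $\Err(U')\le\Err(U)$.
\end{lem}

\begin{proof}
The determinantal measure of a subspace $S$ is the law of a random set $B$ of exactly $\dim S$ coordinates, for which $\Pr(\omega\notin B)=\dist(e_\omega,S)^2$. Lyons \cite[Sec.~6]{Ly} proved that if $S\subseteq S'$, then the corresponding sets can be coupled so that $B\subseteq B'$. Using these couplings from the root downwards, we obtain random sets $B_v\supseteq B_{v^-}$, where $B_v$ has the law associated with $S_v$. Let $U'_v$ be spanned by the coordinates in $B_v\setminus B_{v^-}$. Its dimension is $\dim S_v-\dim S_{v^-}\le\dim U_v$, and $\E\,\Err(U')=\Err(U)$. Some outcome is at most the mean.
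\end{proof}

\begin{proof}[Proof of (ii)]
Given a $q$-uniform hypergraph on $\{1,\dots,D\}$, create one leaf for each edge, holding the $q$ coordinate vectors of that edge. For coordinate dictionaries with rank $q-1$ at the leaves, error zero can be attained exactly when the coordinates at the root form a vertex cover. Otherwise the error is at least $1/n$. By Lemma \ref{l:coord}, other dictionaries do no better.

It remains to quote the hardness of distinguishing a minimum cover of size at most $r_0$ from one of size greater than $\gamma r_0$. This holds for $\gamma=q-\eta$ under the Unique Games Conjecture \cite{KR}, and unconditionally for $\gamma=q-1-\eta$ when $q\ge3$ \cite{DGKR}.
\end{proof}

\begin{proof}[Proof of (i)]
We reduce from Label Cover, in the following standard form \cite{Raz,Fe}. There is a constant $c_0$ such that for each $\delta\in(0,\frac12)$ there is $\Lambda\le\delta^{-c_0}$ for which the next problem is NP-hard. The input is a bipartite graph on $\mathcal A\cup\mathcal B$, regular on each side, with degrees bounded in terms of $\delta$, and a map $\pi_{ab}:[\Lambda]\to[\Lambda]$ for each edge $ab$. A labeling $\sigma:\mathcal A\cup\mathcal B\to[\Lambda]$ satisfies the edge if $\pi_{ab}(\sigma(a))=\sigma(b)$. One must distinguish the case where some labeling satisfies all edges from the case where none satisfies more than a fraction $\delta$.

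The root will hold a long code for each label $\sigma(b)$, which we decode as in \cite{DGKR}. The lower levels force a short list of labels for each $a$, by an adversary argument in the spirit of \cite{DS,CN}.

\smallskip
\emph{The instance.} Put $q=16K$, $g=2K^2$ and $\delta=1/(8g^2q^g)$. Set
\[
h=\lceil4K\log\Lambda\rceil,\quad H=(K+1)h+1,\quad N_l=(4K)^{(h+1)(K+2-l)}\ \ (1\le l\le K+2),
\]
and $M=10N_1$. The coordinates are the triples $\omega=(b,s,c)\in\mathcal B\times[q]^\Lambda\times[M]$. We call $(b,s,c)$ a \emph{copy} of the pair $(b,s)$. The root has rank $D/q$.

For $a\in\mathcal A$, let $\Omega_a$ be the set of coordinates whose $b$ is adjacent to $a$. Define on $\Omega_a$
\[
f_0(b,s,c)=\{\lambda\in[\Lambda]:s_{\pi_{ab}(\lambda)}\ne1\}.
\]
For $1\le j\le H$, the nodes at depth $j$ are all sequences $(a;f_1,\dots,f_j)$ of maps from $\Omega_a$ to subsets of $[\Lambda]$ such that $f_0(\omega)\supseteq f_1(\omega)\supseteq\dots\supseteq f_j(\omega)$ for all $\omega$. The parent is obtained by dropping $f_j$, and is the root if $j=1$. We call $f_j(\omega)$ the \emph{value} of $\omega$ at this node. The rank of the node is
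\begin{equation}\label{e:rank}
\max_{\lambda\in[\Lambda]}\#\{\omega\in\Omega_a:\lambda\in f_{j-1}(\omega)\setminus f_j(\omega)\}.
\end{equation}
A node at depth $H$ holds the points $e_\omega$ with $f_H(\omega)=\emptyset$.

Each $a$ contributes at most $n_0$ nodes and at most $n_0$ points, where $n_0$ depends only on $K$. We take $\epsilon_K=1/(2n_0)$. Since $\log\Lambda=O(K^2\log K)$, there are $H+1=O(K^4\log K)$ levels.

\smallskip
\emph{A perfect labeling gives error zero.} Let $\sigma$ satisfy all edges. Give the root the $D/q$ coordinates with $s_{\sigma(b)}=1$. In $\Omega_a$ these are the coordinates with $\sigma(a)\notin f_0(\omega)$. Give the node $(a;f_1,\dots,f_j)$ the coordinates with $\sigma(a)\in f_{j-1}(\omega)\setminus f_j(\omega)$, which respects \eqref{e:rank}. If $f_H(\omega)=\emptyset$, then $\omega$ has been given to some node of the branch. So $\Err^*(r)=0$.

\smallskip
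\emph{A small error gives short lists.} Suppose that $\Err^*(Kr)\le\epsilon_K$. By Lemma \ref{l:coord} there is a coordinate dictionary with ranks at most $Kr_v$ that misses at most $|\mathcal A|/2$ points. Call $a$ \emph{good} if none of its points is missed. At least half of the $a$ are good. Call $(b,s)$ \emph{taken} if the root holds more than $M/2$ of its copies. We claim:
\begin{itemize}
\item[$(*)$] For each good $a$ there is a nonempty set $\Gamma_a$ of at most $g$ labels such that every pair $(b,s)$, with $b$ adjacent to $a$ and $s=1$ on $\pi_{ab}(\Gamma_a)$, is taken.
\end{itemize}

Suppose that $(*)$ fails for a good $a$. Then for every set $\Gamma$ of at most $g$ labels there is an untaken pair whose copies lie in $\Omega_a$ and have $f_0\cap\Gamma=\emptyset$. We walk down the nodes of $a$ to a missed point. A coordinate is \emph{missing} if no node visited so far, including the root, holds it. The walk has phases $l=1,\dots,K+1$, and phase $l$ produces a set $F_l$ of fewer than $2K$ labels.

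At the start of phase $l$, the set $F_1\cup\dots\cup F_{l-1}$ has at most $g$ elements. Choose an untaken pair whose value $f_0$ avoids it. Choose a set $G$ of $N_l$ copies of this pair that are missing and were not chosen in earlier phases; we check below that they exist. They have a common value $F$, still equal to their $f_0$.

As long as $|F|\ge2K$, make the following move. Split $G$ into $2K$ equal parts $G^i$, and split $F$ into $2K$ parts $F^i$ of size at least $|F|/(4K)$. Go to the child in which the value on $G^i$ becomes $F\setminus F^i$ for each $i$, all other values being unchanged. By \eqref{e:rank} this child has rank $|G|/(2K)$, so the dictionary has at most $|G|/2$ coordinates there. Hence some $G^i$ still contains $|G|/(4K)$ missing coordinates. Replace $G$ by exactly that many of them, and replace $F$ by $F\setminus F^i$.

Each move multiplies $|F|$ by at most $1-1/(4K)$, so the phase ends after at most $h$ moves. Let $F_l$ be the final $F$. The final $G$ has at least $N_l(4K)^{-h}=4KN_{l+1}$ elements. The nodes visited during the phase hold at most $N_l$ coordinates in total.

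Since $\sum_lN_l\le2N_1$, all phases together choose at most $2N_1$ coordinates, and visit nodes holding at most $2N_1$ coordinates. An untaken pair has at least $5N_1$ copies outside the root. So the required copies always exist. Moreover, the nodes visited in the phases after phase $l$ hold at most $2N_{l+1}<4KN_{l+1}$ coordinates. After the last phase we therefore have distinct missing coordinates $\omega_1,\dots,\omega_{K+1}$, whose values $F_1,\dots,F_{K+1}$ are pairwise disjoint.

Go to the child in which these $K+1$ values become empty. Its rank is at most $1$, so it holds at most $K$ coordinates, and some $\omega_l$ is still missing. We have made at most $H$ moves. Continue to depth $H$ without changing any value, through nodes of rank $0$. The leaf we reach contains the point $e_{\omega_l}$, which is missed. This contradicts the choice of $a$ and proves $(*)$.

\smallskip
\emph{Short lists give a labeling.} The root holds at most $KD/q$ coordinates, so at most a fraction $2K/q=\frac18$ of the pairs are taken. Call $b$ \emph{light} if $(b,s)$ is taken for at most half of the strings $s$. At least three quarters of the $b$ are light.

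For a light $b$, choose a maximal pairwise disjoint family among the sets $\pi_{ab}(\Gamma_a)$, with $a$ good and adjacent to $b$. If it has $m$ members, then by $(*)$ the fraction of untaken strings is at most $(1-q^{-g})^m$. This forces $m\le q^g$. The union $\Gamma_b$ of the family thus has at most $gq^g$ labels, and by maximality it meets each of the sets $\pi_{ab}(\Gamma_a)$.

By regularity, at least a quarter of the edges join a good $a$ to a light $b$. Label the endpoints of these edges independently and uniformly from their lists $\Gamma_a$ and $\Gamma_b$. Each such edge is satisfied with probability at least $1/(g^2q^g)$. So some labeling satisfies a fraction at least $1/(4g^2q^g)>\delta$ of all edges.
\end{proof}

\subsection{Proof of Theorem \ref{t:cost}}

\begin{proof}[Proof of (i)]
We use the following theorem \cite{IQS}. Given rational linear maps $B_1,\dots,B_m:V\to W$, one can find in deterministic polynomial time a subspace $V'\subseteq V$ that maximizes
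\[
\Delta(V')=\dim V'-\dim\sum_jB_jV'.
\]
The maximum is $\dim V$ minus the non-commutative rank, and it does not change when $\Q$ is replaced by $\R$. The reduction below is of a type familiar for quiver representations, cf.\ \cite{Ch}.

Let $S=(S_v)$ be subspaces that increase along branches. The cheapest dictionary producing them costs $\sum_vw_v(\dim S_v-\dim S_{v^-})=\sum_vc_v\dim S_v$, where $c_v=w_v-\sum_{u^-=v}w_u$. With $M=1+\max_vw_v$, put
\[
G(S)=\sum_vc_v\dim S_v-M\,\#\{i:x_i\in S_{v(i)}\}.
\]
If $x_i\notin S_{v(i)}$, adding $x_i$ to the dictionary at $v(i)$ decreases $G$. So the minimizers of $G$ give exactly the cheapest lossless dictionaries.

Let $V$ be the direct sum of $|c_u|$ copies of $\R^D$, attached to $u$, for each $u$ with $c_u<0$, and of $M$ copies of the line $\langle x_i\rangle$, attached to $v(i)$, for each $i$. Let $W$ be the direct sum of $c_v$ copies of $\R^D$, attached to $v$, for each $v$ with $c_v>0$. For every summand of $V$ attached to some $u$, and every summand of $W$ attached to some $v$ with $u\in\br(v)$, include the map that embeds the first summand in the second and vanishes on the other summands of $V$.

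Given $S$, let $V(S)$ be obtained by intersecting each summand of $V$ with the space $S_u$ of its node, and define $W(S)$ likewise. Then $\dim V(S)-\dim W(S)=-G(S)$. All the maps send $V(S)$ into $W(S)$, so $\Delta(V(S))\ge-G(S)$.

Conversely, given $V'$, let $S_v\subseteq\R^D$ be the sum of the projections of $V'$ onto the summands attached to nodes of $\br(v)$. These spaces increase along branches, $V'\subseteq V(S)$, and $\sum_jB_jV'=W(S)$. So $\Delta(V')\le-G(S)$. A maximizer of $\Delta$ therefore yields a minimizer of $G$.
\end{proof}

\begin{proof}[Proof of (ii)]
Write $\ell(Z)=\sum_vw_v\ell_v(Z)$ and $\rho(Z)=\sum_vw_v\rho_v(Z)$. It is enough to find a nested $Z$ with $\Err(Z)\le2\epsilon$ and with $\rho(Z)$ at most half of the claimed cost. Indeed, apply Lemma \ref{l:round}(a) and Sec.~\ref{s:derand} to
\[
\frac{\sum_i\|\res_{v(i)}(x_i)\|^2}{2\epsilon\sum_i\|x_i\|^2}+\frac{\sum_vw_v|A_v|}{\rho(Z)},
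\]
omitting the second term if $\rho(Z)=0$. The mean is at most $2$, so we obtain $\Err(U)\le4\epsilon$ and $\cost(U)\le2\rho(Z)$. We construct one family $Z$ for each of the two bounds, and keep the cheaper result.

Let $\tau=1/(2D\sum_vw_v)$. A \emph{step with target} $\gamma\in(0,1)$ minimizes $\sum_vw_v\delta_v(R)$ over the $R\in\cR(Z)$ with $\Err(R)\le\gamma$, and replaces $Z$ by $Z'=(1-\tau)Z+\tau R$. By Lemma \ref{l:step}, and because $\cost^*(\gamma)\ge1$,
\begin{equation}\label{e:coststep}
\Err(Z')\le(1-\tau)\Err(Z)+\tau\gamma,\qquad \ell(Z')\le\ell(Z)+2\tau\cost^*(\gamma).
\end{equation}

\smallskip
\emph{The bound by the sum.} Start from $Z_v=I$. Let $\gamma$ run through the numbers $2^k\epsilon<1$, $k\ge0$, in decreasing order, and take $2/\tau$ steps with each target. If $\Err(Z)\le4\gamma$ before these steps, as is the case for the first target, then $\Err(Z)\le\gamma+4e^{-2}\gamma\le2\gamma$ after them. So in the end $\Err(Z)\le2\epsilon$ and $\rho(Z)\le\ell(Z)\le4\sum_k\cost^*(2^k\epsilon)$.

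\smallskip
\emph{The bound by the depth.} Here we also let the forms expand, which gradually discards earlier choices. Let $\kappa=\tau/(4L)$. To \emph{relax} at $v$ is to make the replacement
\[
Z_u^{-1}\leftarrow(1-\kappa)Z_u^{-1}+\kappa Z_{v^-}^{-1}\qquad\text{for all $u$ with }v\in\br(u).
\]
The family stays nested, and each new $Z_u$ is at most $(1-\kappa)^{-1}$ times the old one. The number $\ell_v$ changes by
\[
\sum_j\log\big(1-\kappa(1-z_{v,j})\big)\le-\kappa\rho_v .
\]
No other $\ell_u$ increases. For $u$ below $v$ this is because, if $A\ge B>0$ and $C\ge0$, the function $\log\det(A+sC)-\log\det(B+sC)$ has derivative $\tr\big[C((A+sC)^{-1}-(B+sC)^{-1})\big]\le0$ for $s\ge0$. For the remaining $u$ nothing changes.

A \emph{round} consists of relaxing at every node, children before parents, and then taking one step with target $\epsilon$. With this order, $Z_v$ and $Z_{v^-}$ are still unchanged when we relax at $v$. Each form takes part in at most $L$ relaxations, and $(1-\kappa)^L\ge1-\tau/4$. Let $Z^k$ be the family after $k$ rounds, starting from $Z_v=I$. By \eqref{e:coststep},
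\begin{align*}
\Err(Z^{k+1})&\le\frac{1-\tau}{1-\tau/4}\,\Err(Z^k)+\tau\epsilon\le\Big(1-\frac{3\tau}4\Big)\Err(Z^k)+\tau\epsilon,\\
\ell(Z^{k+1})&\le\ell(Z^k)-\kappa\rho(Z^k)+2\tau\cost^*(\epsilon).
\end{align*}
The first inequality gives $\Err(Z^k)\le\frac43\epsilon+e^{-3\tau k/4}\le2\epsilon$ for all $k\ge N:=\lceil\frac4{3\tau}\log\frac2\epsilon\rceil$. Summing the second over $0\le k<2N$, and using $\ell(Z^0)=0\le\ell(Z^{2N})$, gives
\[
\kappa\sum_{k<2N}\rho(Z^k)\le4N\tau\cost^*(\epsilon).
\]
Hence some $k$ with $N\le k<2N$ has $\rho(Z^k)\le4\tau\cost^*(\epsilon)/\kappa=16L\cost^*(\epsilon)$.
\end{proof}

\end{document}
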